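# The Fourth-Order Limit of Two-Armed Best Arm Identification with a Fixed Budget under a Small Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato, Ariu, Imaizumi, Nomura and Qin (2022) match the fixed-budget lower bound of Kaufmann et al. (2016) for two Gaussian arms, up to a remainder of order $\Delta^3$ in the error exponent, where $\Delta$ is the gap. We determine how far such a match can go in regular parametric models. If $\Gamma^*\asymp\Delta^2$ is the exponent in that bound, the best exponent that can be guaranteed is $\Gamma^*-\Lambda\,\Gamma^{*2}+O(\Delta^5)$. The constant $\Lambda$ is the sum of a skewness term and a term given by Efron's statistical curvature. Our lower bound holds for every adaptive strategy, even one that knows the truth to be one of six given models. A two-stage Neyman allocation with maximum likelihood attains it. Moreover, a single small-gap optimal strategy is best at all models to this order if and only if the curvature vanishes.

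## 1 Introduction

We consider best arm identification (BAI) with two arms and a budget of $T$ rounds. Arm $a\in\{1,0\}$ gives independent rewards with density $f_a(x\mid\theta_a)$ and mean $\mu_a(\theta_a)$. A *bandit model* is a pair $\theta=(\theta_1,\theta_0)\in\Theta=\Theta_1\times\Theta_0$. Its *gap* is $\Delta=|\mu_1(\theta_1)-\mu_0(\theta_0)|$. If $\Delta=0$, we call $\theta$ a *tie*. Otherwise $a^*(\theta)$ denotes the arm with the larger mean.

A *strategy* chooses an arm $A_t$ in each round from the past observations and finally recommends an arm $\hat a_T$. It may be randomized and may depend on $T$. Its error exponent is

$$E_T(\theta)=-\frac1T\log\mathbb P_\theta(\hat a_T\ne a^*(\theta)),\qquad E(\theta)=\liminf_{T\to\infty}E_T(\theta).$$

The benchmark is the bound $E\le\Gamma^*$ of Kaufmann et al. (2016) for consistent strategies, where

$$\Gamma^*(\theta)=\min_{\vartheta\in\mathrm{Alt}(\theta)}\ \max_{a}\ \mathrm{KL}(\vartheta_a,\theta_a).$$

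Here $\mathrm{Alt}(\theta)$ is the set of models in which $a^*(\theta)$ is not strictly best. Including ties in this set makes no difference for the interior small-gap models studied below.

Kato et al. (2022) state the guarantee $E\ge\Gamma^*-O(\Delta^3)$ for Gaussian arms with unknown variances. In their Appendix G.6, they expand the lower bound for general families parameterized by the mean, again up to $O(\Delta^3)$. This leaves open whether the cubic term is really lost and, if it is not, at which order the bound stops being attainable.

We show that the first unavoidable loss has order $\Delta^4$. Near any interior tie, the best exponent that can be guaranteed is

$$\Gamma^*-\left[\frac{w_1w_0(\gamma_1+\gamma_0)^2}{18}+\frac{w_1\kappa_1^2+w_0\kappa_0^2}{2}\right]\Gamma^{*2}+O(\Delta^5).\tag{1}$$

Here $w_a$ is the Neyman allocation, $\gamma_a$ is the skewness of the efficient influence function, and $\kappa_a$ is the statistical curvature in its direction.

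The curvature term is an obstruction that does not come from the allocation. For logistic arms with a common known scale, the optimal static allocation is uniform and known in advance. Still, no strategy can guarantee a loss smaller than $\Gamma^{*2}/10$ to leading order.

The two terms also behave differently. Every small-gap optimal strategy pays the skewness term at every small-gap model. The curvature term can be made arbitrarily small on all models in which a chosen arm is best, but only at a higher cost on the other models.

**Table 1.** Results for two arms.

| | Models | Lower bound | Upper bound |
|---|---|---|---|
| Kato et al. (2022) | Gaussian | $\Gamma^*$ | $\Gamma^*-O(\Delta^3)$ |
| Degenne (2023), Wang et al. (2024) | Bernoulli | $\Gamma^*$ is not attainable everywhere | Uniform sampling, which cannot be dominated |
| This paper | Regular parametric | (1), for all strategies | (1) |

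**Organization.** Section 2 states the lower bound. Section 3 defines the strategy, and Section 4 states its optimality. Section 5 gives examples, and Section 6 discusses earlier work. The full proofs are in the appendices.

## 2 Lower bound

Write $\ell_a(\vartheta)=\log f_a(x\mid\vartheta)$, and let dots denote derivatives in $\vartheta$. The following is assumed throughout.

**Assumption 2.1.** Each $\Theta_a\subset\mathbb R^{d_a}$ is compact and convex with nonempty interior. The densities of arm $a$ are positive with respect to a common measure, and:

1. $\ell_a$ is three times continuously differentiable. Its derivatives of orders one to three are bounded in norm by a function $H_a(x)\ge1$ with $\sup_\vartheta\mathbb E_\vartheta e^{c_0H_a}<\infty$ for some $c_0>0$.
2. Distinct parameters give distinct laws, and the Fisher information $I_a$ is positive definite.
3. $\mu_a$ is twice continuously differentiable and $\nabla\mu_a\ne0$.

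Nuisance parameters are allowed, and the two families may differ. At each parameter value, define

$$\sigma_a^2=\nabla\mu_a^\top I_a^{-1}\nabla\mu_a,\qquad v_a=I_a^{-1}\nabla\mu_a/\sigma_a,\qquad u_a=v_a^\top\dot\ell_a,\qquad h_a=\Pi\big(v_a^\top\ddot\ell_av_a\big).$$

The operator $\Pi$ takes the residual after $L^2$ projection onto the constants and the components of $\dot\ell_a$. Thus $\sigma_a^2$ is the Cramér–Rao variance for the mean, and $u_a$ is the standardized efficient influence function. We have $\mathbb Eu_a=\mathbb Eh_a=\mathbb Eu_ah_a=0$ and $\mathbb Eu_a^2=1$. Put

$$w_a=\frac{\sigma_a}{\sigma_1+\sigma_0},\qquad\gamma_a=\mathbb Eu_a^3,\qquad\kappa_a^2=\mathbb Eh_a^2.$$

For $d_a=1$, $\kappa_a$ is the curvature of Efron (1975). The constant in (1) is $\Lambda=\Lambda_{\rm skew}+\Lambda_{\rm curv}$, where

$$\Lambda_{\rm skew}=\frac{w_1w_0(\gamma_1+\gamma_0)^2}{18},\qquad\Lambda_{\rm curv}=\frac{w_1\kappa_1^2+w_0\kappa_0^2}{2}.$$

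Let $\mathcal K$ always denote a compact subset of the interior of $\Theta$. By Lemma B.2, uniformly on $\mathcal K$,

$$\Gamma^*=\frac{\Delta^2}{2(\sigma_1+\sigma_0)^2}+O(\Delta^3).\tag{2}$$

We measure a strategy by its *loss*

$$L_T(\theta)=\frac{\Gamma^*(\theta)-E_T(\theta)}{\Gamma^*(\theta)^2},\qquad L(\theta)=\limsup_{T\to\infty}L_T(\theta).$$

**Theorem 2.2 (Lower bound).** Let $\theta^\circ$ be an interior tie. For every small enough $\Gamma>0$, there are six models $\theta^{i,j}$, with $i\in\{+1,-1\}$ and $j\in\{-1,0,1\}$, at distance $O(\sqrt\Gamma)$ from $\theta^\circ$. All have $\Gamma^*(\theta^{i,j})=\Gamma$, and arm 1 is best exactly when $i=+1$. For every $T\ge\Gamma^{-4}$ and every strategy, the following hold.

1. $\max_{i,j}L_T(\theta^{i,j})\ge\Lambda(\theta^\circ)-C\sqrt\Gamma$.
2. Fix $\bar L\ge0$. If all six losses are at most $\bar L$, then
$$\tfrac12\big[L_T(\theta^{+1,0})+L_T(\theta^{-1,0})\big]\ge\Lambda(\theta^\circ)-C\sqrt\Gamma.$$

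The constant $C$ and the threshold for $\Gamma$ depend only on the two families, on $\theta^\circ$ and, in part 2, on $\bar L$.

The theorem needs no consistency or stability assumption, and the strategy may be designed for these six models.

*Proof sketch.* We run the strategy on rewards from outside the model, obtained by tilting the tie in the directions $h_a$. This moves the rewards closer to all six models at once and gives the curvature term.

The skewness term arises because the best allocation for $\theta^{+1,0}$ differs from the best one for $\theta^{-1,0}$. Against a fixed reward law, a strategy could try to escape it by correlating its allocation with its recommendation. We therefore let the reward law react to the allocation during the last $O(\sqrt\Gamma)$ fraction of the rounds. This cancels the benefit of a small deviation from the Neyman allocation at a cost of $O(\Gamma^{5/2})$. The four models with $j\ne0$ penalize larger deviations. Appendix C gives the proof.

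Call a strategy *small-gap optimal* if $E\ge(1-o(1))\Gamma^*$ as $\Delta\to0$, uniformly on every $\mathcal K$. This is a locally uniform version of the criterion of Kato et al. (2022). The next statement extends an argument of Wang et al. (2024) for Bernoulli arms. It is proved in Appendix E.

**Proposition 2.3.** For each $\mathcal K$ there are $C,\Delta_0>0$ such that every small-gap optimal strategy has $L(\theta)\ge\Lambda_{\rm skew}(\theta)-C\Delta$ for all $\theta\in\mathcal K$ with $0<\Delta\le\Delta_0$.

## 3 Proposed strategy: the NA-ML strategy

The strategy combines the Neyman allocation (NA) with maximum likelihood (ML). All ML estimators are measurable maximizers over $\Theta_a$.

### 3.1 Sampling rule with a pilot stage

Fix $\rho$ with $0<\rho\le\min_{a,\vartheta\in\Theta}w_a(\vartheta)$. We draw $n=\lfloor\rho T\rfloor$ rewards from each arm and compute the ML estimate $\tilde\theta$. The final sample sizes are

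$$N_1=\lfloor w_1(\tilde\theta)T\rfloor,\qquad N_0=T-N_1.$$

Both are at least $n$.

### 3.2 Recommendation rule with the ML estimator

Let $Y_{a,l}$ be the $l$-th reward of arm $a$, and let $\hat\theta_a$ be the ML estimate from all $N_a$ rewards. Define $\hat V=(\hat V_1,\hat V_0)$ by

$$\hat V_a=\frac1{N_a}\sum_{l\le N_a}h_a(\hat\theta_a\mid Y_{a,l}).$$

At an interior maximizer, $\hat V_a$ is the expected minus the observed information in the direction $v_a$. It is a version of the ancillary statistic of Efron and Hinkley (1978). For a parameter $\alpha\in\mathbb R$, we recommend arm 1 if and only if

$$\mu_1(\hat\theta_1)-\mu_0(\hat\theta_0)+\alpha|\hat V|^{3/2}\ge0.\tag{3}$$

The main case is $\alpha=0$. A positive $\alpha$ *favors* arm 1, and a negative $\alpha$ favors arm 0.

> **Algorithm 1: NA-ML strategy** (parameters $\rho$ and $\alpha$)
> 1. Sample each arm $\lfloor\rho T\rfloor$ times and compute $\tilde\theta$.
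> 2. Continue until arm $a$ has been sampled $N_a$ times.
> 3. Compute $\hat\theta$ and $\hat V$, and recommend by (3).

## 4 Asymptotic optimality of the NA-ML strategy

**Theorem 4.1 (Upper bound).** For each $\mathcal K$ there are $C,\Delta_0>0$, independent of $\alpha$, such that the following hold for all $\theta\in\mathcal K$ with $0<\Delta\le\Delta_0$.

1. If $\alpha=0$, then $L(\theta)\le\Lambda(\theta)+C\Delta$.
2. If $\alpha\ne0$ favors the best arm, then $L(\theta)\le\Lambda_{\rm skew}(\theta)+C\alpha^{-2}+C\Delta$.
3. If $\alpha\ne0$ favors the other arm, then $L(\theta)\le C(1+\alpha^4)$.

The proof is in Appendix D. For part 1, it shows that on the dominant error paths both $\tilde\theta$ and $\hat\theta$ lie within $O(\Delta^2)$ of one particular tie. The strategy therefore uses the Neyman allocation of that tie, and the pilot fraction does not enter $\Lambda$.

Combining part 1 with Theorem 2.2 and letting $\Gamma\to0$ gives the sharp constant.

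**Corollary 4.2 (Fourth-order optimality).** At every interior tie $\theta^\circ$,

$$\lim_{\varepsilon\to0}\ \inf_{\text{strategies}}\ \sup_{|\theta-\theta^\circ|\le\varepsilon,\ \Delta>0}L(\theta)=\Lambda(\theta^\circ).$$

The NA-ML strategy with $\alpha=0$ attains this value at all interior ties simultaneously.

One may also ask for optimality at each model. Call a small-gap optimal strategy *dominant* if, for every other small-gap optimal strategy with loss $L'$, it satisfies $L\le L'+o(1)$ as $\Delta\to0$, uniformly on every $\mathcal K$.

**Corollary 4.3.** A dominant strategy exists if and only if $\kappa_1=\kappa_0=0$ at every interior tie.

*Proof.* Suppose that the curvatures vanish at interior ties. By Lemma B.2, a small-gap model in $\mathcal K$ is within $O(\Delta)$ of such a tie, so $\Lambda_{\rm curv}(\theta)=O(\Delta)$. By Theorem 4.1(1) and Proposition 2.3, NA-ML with $\alpha=0$ is dominant.

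Conversely, NA-ML is small-gap optimal for every $\alpha$, by Theorem 4.1. Comparing a dominant strategy with the choices $\alpha$ and $-\alpha$ gives $L\le\Lambda_{\rm skew}+C\alpha^{-2}+o(1)$, whichever arm is best. Corollary 4.2 then gives $\Lambda_{\rm curv}(\theta^\circ)\le C\alpha^{-2}$ for every $\alpha\neq0$. ∎

## 5 Examples

Suppose that both arms belong to one family parameterized by the mean. At the tie with common mean $m$, we have $w_a=1/2$ and

$$\Lambda=\frac{\gamma(m)^2}{18}+\frac{\kappa(m)^2}{2}.$$

The families below satisfy Assumption 2.1 on compact subintervals of their open parameter ranges.

| Family | $\gamma^2$ | $\kappa^2$ | $\Lambda$ |
|---|---|---|---|
| Gaussian, fixed variance | $0$ | $0$ | $0$ |
| Bernoulli | $\frac{(1-2m)^2}{m(1-m)}$ | $0$ | $\frac{(1-2m)^2}{18m(1-m)}$ |
| Exponential | $4$ | $0$ | $2/9$ |
| Logistic, fixed scale | $0$ | $1/5$ | $1/10$ |
| $\mathcal N(m,m^2)$, $m>0$ | $196/27$ | $2/27$ | $107/243$ |

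For the logistic family, $u=\sqrt3\,U$ and $h=(3U^2-1)/2$, with $U$ uniform on $[-1,1]$. In the last row, $u=(z^2+z-1)/\sqrt3$ and $h=(z^2-2z-1)/9$, with $z$ standard normal. Hence both terms can be positive even for Gaussian rewards.

The logistic value can be checked directly. For means $(\tau,-\tau)$ and unit scale, $\Gamma^*=\tau\coth(\tau/2)-2$. The Chernoff exponent for testing this model against $(-\tau,\tau)$ is $\log(\sinh\tau/\tau)$. The difference is $\tau^4/360+O(\tau^6)=\Gamma^{*2}/10+O(\tau^6)$.

**Corollary 5.1.** Let both arms belong to one family parameterized by the mean. Suppose that some strategy has $E\ge\Gamma^*-o(\Delta^4)$, locally uniformly for means in an open interval $J$. Then on $J$ the family has a sufficient statistic that is Gaussian with constant variance.

*Proof.* Corollary 4.2 gives $\kappa=\gamma=0$ on $J$. From $\kappa=0$ we get $\ddot\ell(m)=b(m)\dot\ell(m)-I(m)$ for a continuous function $b$. By continuity in $m$, this holds for all $m$ outside a single null set of $x$. Solving the equation gives

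$$\ell(m)=\ell(m_0)+\eta(m)\dot\ell(m_0)-\psi(m),$$

where $\eta$ and $\psi$ do not depend on $x$, $\eta(m_0)=0$ and $\eta'>0$. So the family is exponential with sufficient statistic $\dot\ell(m_0)$. From $\gamma=0$, the cumulant generating function of this statistic has zero third derivative near the origin. The statistic is therefore Gaussian, and exponential tilting preserves its variance. ∎

**Remark (Unknown Gaussian variances).** If the variances are free parameters, as in Kato et al. (2022), then $\gamma_a=\kappa_a=0$ and $\Gamma^*=\Delta^2/(2(\sigma_1+\sigma_0)^2)$. Theorem 4.1 then has a remainder $O(\Delta^5)$ in place of their $O(\Delta^3)$.

## 6 Discussion and related work

### 6.1 Attainability of the fixed-budget lower bound

Glynn and Juneja (2004) optimize static allocations for known distributions. Kato et al. (2022) and Kato (2023) study estimated Neyman allocations under a small gap.

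The closest negative results concern two Bernoulli arms. Degenne (2023) shows that no strategy attains the static oracle everywhere. Wang et al. (2024) show that uniform sampling is best among consistent and stable strategies, which answers questions of Qin (2022). For those strategies, the Bernoulli value of $\Lambda_{\rm skew}$ follows from their theorem by a Taylor expansion. Corollary 4.3 shows that, among small-gap optimal strategies, the existence of a best one depends on the model having no curvature.

Komiyama et al. (2022) give a general minimax lower bound, and Goldberger (2026) quantifies the shortfall from the static oracle with three or more arms. The arguments above change the measure to a fixed reward law. Ours uses a law that leaves the model and responds to the sampling decisions.

Pilot samples proportional to the budget appear in Wu and Zhou (2018) and Li and Wan (2026). The latter show that, with unrestricted Gaussian variances, every consistent strategy that converges to the Neyman allocation has exponent zero. Some restriction such as our compactness assumption is therefore needed.

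### 6.2 Curvature and large deviations

For estimation from one independent sample, Fu (1982) relates the gap between Bahadur's bound and the rate of the ML estimator to the curvature of Efron (1975). See also Kester and Kallenberg (1986). Our curvature term is the counterpart of that result. What we add is that adaptive sampling cannot remove it, and that it adds exactly to the loss from the allocation.

Tilting each arm separately so that a log-likelihood ratio has no drift is an idea from the adaptive discrimination of two simple hypotheses (Hayashi, 2009). In Appendix C, we use such tilts only in a short final phase, together with a correction for the accumulated imbalance.

## 7 Conclusion

In regular two-armed models, the bound of Kaufmann et al. (2016) is attainable through order $\Delta^3$. At order $\Delta^4$, the local minimax loss is exactly $(\Lambda_{\rm skew}+\Lambda_{\rm curv})\Gamma^{*2}$, and two stages suffice to attain it. We do not claim that the $O(\Delta^5)$ remainder is sharp.

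## Appendix A. Preliminaries

The positive constants $c,C$ may change from line to line. They and all $O(\cdot)$ terms depend only on the two families, on $\rho$, on the compact set or tie considered, and on the constants in any $O(\cdot)$ hypotheses. In this appendix we drop the arm index. We write $F=O_H(\varepsilon)$ if $|F(x)|\le C\varepsilon H(x)$.

Since $|\ell(\theta)-\ell(\vartheta)|\le H|\theta-\vartheta|$, Assumption 2.1 permits differentiation under the integral for all moments below. In particular, $\mathbb E_\vartheta\dot\ell(\vartheta)=0$, and $I,\sigma,v,w,\gamma,\kappa^2$ are Lipschitz. The function $h(\vartheta\mid x)$ is Lipschitz in $\vartheta$ with constant $CH(x)$. The operator $\Pi$ preserves the class $O_H(\varepsilon)$.

**Cumulants.** If $F=O_H(\varepsilon)$ and $\varepsilon$ is small, the fourth derivative of $z\mapsto\log\mathbb E_\vartheta e^{zF}$ is $O(\varepsilon^4)$ on $[0,1]$. Hence

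$$\log\mathbb E_\vartheta e^F=\mathbb E_\vartheta F+\tfrac12\mathrm{Var}_\vartheta F+\tfrac16\mathbb E_\vartheta(F-\mathbb E_\vartheta F)^3+O(\varepsilon^4).\tag{A.1}$$

**Separation.** For all parameters $\vartheta,\theta$,

$$\mathbb E_\vartheta e^{(\ell(\theta)-\ell(\vartheta))/2}\le e^{-c|\theta-\vartheta|^2},\qquad c|\theta-\vartheta|^2\le\mathrm{KL}(\vartheta,\theta)\le C|\theta-\vartheta|^2.\tag{A.2}$$

For close pairs, apply (A.1) to $F=\ell(\theta)-\ell(\vartheta)$ and to $F/2$. Since $\mathbb E_\vartheta e^F=1$, this gives $\log\mathbb E_\vartheta e^{F/2}=-\frac18\mathrm{Var}_\vartheta F+O(|\theta-\vartheta|^3)$, and the first inequality follows because $I$ is positive definite. For the other pairs, it follows from identifiability, continuity and compactness. The bounds on KL follow from Jensen's inequality and Taylor's theorem.

**Orthogonal decomposition.** Projection in $L^2(\mathbb P_\vartheta)$ gives

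$$\ell(\theta)-\ell(\vartheta)=-\mathrm{KL}(\vartheta,\theta)+\lambda^\top\dot\ell(\vartheta)+\xi,\tag{A.3}$$

where $\lambda=\lambda(\vartheta,\theta)=I(\vartheta)^{-1}\mathbb E_\vartheta[\dot\ell(\vartheta)(\ell(\theta)-\ell(\vartheta))]$ and $\xi=\Pi(\ell(\theta)-\ell(\vartheta))$. With $d=\theta-\vartheta$, Taylor's theorem gives

$$\lambda=d+O(|d|^2),\qquad\xi=\tfrac12\Pi\big(d^\top\ddot\ell(\vartheta)d\big)+O_H(|d|^3).\tag{A.4}$$

Direct differentiation gives

$$\nabla_\vartheta\mathrm{KL}(\vartheta,\theta)=-I(\vartheta)\lambda,\qquad\nabla^2_\vartheta\mathrm{KL}(\vartheta,\theta)=I(\vartheta)+O(|d|).\tag{A.5}$$

**A curve through an interior point.** Fix an interior $\theta^\circ$ and evaluate $v,u,h,\gamma$ there. The map $\theta\mapsto\lambda(\theta^\circ,\theta)$ has Jacobian $\mathrm{Id}+O(|\theta-\theta^\circ|)$. So for small $\tau$ there is a unique nearby $\theta(\tau)$, continuous in $\tau$, with $\lambda(\theta^\circ,\theta(\tau))=\tau v$. By (A.4), the pair $(\theta^\circ,\theta(\tau))$ satisfies

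$$\theta(\tau)=\theta^\circ+\tau v+O(\tau^2),\qquad\xi=\tfrac12\tau^2h+O_H(|\tau|^3).\tag{A.6}$$

Exponentiating (A.3) and taking expectations gives $\mathrm{KL}(\theta^\circ,\theta(\tau))=\log\mathbb E_{\theta^\circ}e^{\tau u+\xi}$. Since $u$ and $\xi$ are orthogonal, (A.1) yields

$$\mathrm{KL}(\theta^\circ,\theta(\tau))=\tfrac12\tau^2+\tfrac16\gamma\tau^3+O(\tau^4).\tag{A.7}$$

## Appendix B. Expansion of the benchmark

Let $\theta^\circ$ be an interior tie with common mean $m$. Evaluate $I_a,\sigma_a,v_a,w_a,\gamma_a$ and the constants $\Lambda$ at $\theta^\circ$. Put

$$S=\sigma_1+\sigma_0,\qquad g=(\gamma_1+\gamma_0)/6,\qquad s_1=1,\qquad s_0=-1.$$

For small $r>0$ and $\tau_1,\tau_0=r+O(r^2)$, consider $\theta=(\theta_1(\tau_1),\theta_0(-\tau_0))$. Arm 1 is best in this model. Define

$$k_a=\mathrm{KL}(\theta_a^\circ,\theta_a),\qquad\bar k=w_1k_1+w_0k_0,\qquad\zeta=\tau_1-\tau_0,\qquad G=\bar k-\tfrac12w_1w_0\zeta^2.$$

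By (A.7),

$$k_1-k_0=r\zeta+gr^3+O(r^4).\tag{B.1}$$

For another model $\vartheta=\theta^\circ+e$, write

$$K_a=\mathrm{KL}(\vartheta_a,\theta_a),\qquad D=w_1K_1+w_0K_0,\qquad\delta=\mu_0(\vartheta_0)-\mu_1(\vartheta_1).$$

**Lemma B.1.** In this setting:

(a) If $|e|=O(r)$, then $|K_1-K_0|\le Cr(r^2+|e|)$. Moreover, for some $\tau\in[r/2,2r]$,
$$D\ge G+\tau\delta/S+\max\{-Cr|e|^2,\ c|e|^2-Cr^4\}.$$

(b) There is a tie $\vartheta$ with $|e|=O(r^2)$ and $D=G+O(r^5)$.

(c) $\Gamma^*(\theta)=G+\Lambda_{\rm skew}\,r^4/4+O(r^5)$.

*Proof.* (a) Let $y_a=\mu_a(\vartheta_a)-m=\nabla\mu_a^\top e_a+O(|e|^2)$. By (A.5),

$$K_a=k_a-s_a\tau_ay_a/\sigma_a+\tfrac12e_a^\top I_ae_a+O(r|e|^2).\tag{B.2}$$

With (B.1), this proves the bound on $|K_1-K_0|$.

Let $y$ be the point nearest to zero in the closed interval with endpoints $y_1,y_0$. Then $|y|\le|y_a|$ for both arms. The numbers $y_0-y$ and $y-y_1$ have the same sign and sum to $\delta$. Hence $\tau_0y_0-\tau_1y_1=\tau\delta-\zeta y$ for some $\tau$ between $\tau_0$ and $\tau_1$, and

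$$D=\bar k+\frac{\tau\delta-\zeta y}{S}+\frac12\sum_aw_ae_a^\top I_ae_a+O(r|e|^2).$$

Since $|\zeta y|\le Cr^2|e|$ and $\bar k\ge G$, we obtain the bound with $c|e|^2-Cr^4$.

For the other bound, the Cauchy–Schwarz inequality gives

$$e_a^\top I_ae_a\ge y^2/\sigma_a^2-Cr|e|^2.\tag{B.3}$$

Because $\sum_aw_a/\sigma_a^2=1/(\sigma_1\sigma_0)$, it follows that $D\ge q(y)+\tau\delta/S-Cr|e|^2$, where

$$q(y)=\bar k-\frac{\zeta y}S+\frac{y^2}{2\sigma_1\sigma_0}=G+\frac{(y-\zeta\sigma_1\sigma_0/S)^2}{2\sigma_1\sigma_0}\ge G.$$

(b) For $y=O(r^2)$, let $\vartheta(y)$ be the nearby tie with common mean $m+y$ and with $e_a$ parallel to $v_a$. Then $e_a=(y/\sigma_a+O(y^2))v_a$, and (B.2) gives $D=q(y)+O(r^5)$. Take $y=\zeta\sigma_1\sigma_0/S$.

(c) Put $\chi=\tau_1/\sigma_1+\tau_0/\sigma_0$ and $y^*=(k_1-k_0)/\chi$. By (B.1),

$$y^*=\frac{\sigma_1\sigma_0}S(\zeta+gr^2)+O(r^3),\qquad q(y^*)=G+\Lambda_{\rm skew}\frac{r^4}4+O(r^5).$$

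At $\vartheta(y)$ with $|y-y^*|\le r^2$, (B.2) gives $K_1-K_0=\chi(y^*-y)+O(r^4)$. So $K_1=K_0$ at some $y=y^*+O(r^3)$. At that point,

$$\Gamma^*(\theta)\le D=q(y^*)+O(r^5).$$

Conversely, let $\vartheta$ attain the minimum defining $\Gamma^*(\theta)$. By (A.2), $|e|=O(r)$. Since $\delta\ge0$ and $D\le\Gamma^*(\theta)\le G+Cr^4$, part (a) gives $|e|=O(r^2)$. With $y\in[y_1,y_0]$ as in (a), (B.2) and (B.3) give

$$K_a\ge k_a-s_a\tau_ay/\sigma_a+y^2/(2\sigma_a^2)-Cr^5.$$

Average these two inequalities with weights $w_a+s_ap$, where $p=q'(y^*)/\chi=O(r)$. By convexity of $q$,

$$\Gamma^*(\theta)\ge q(y)+q'(y^*)(y^*-y)-Cr^5\ge q(y^*)-Cr^5.\qquad∎$$

**Lemma B.2.** Let $\theta\in\mathcal K$ have best arm 1 and a small enough gap, and put $r=\sqrt{2\Gamma^*(\theta)}$. Then $\theta=(\theta_1(\tau_1),\theta_0(-\tau_0))$ for an interior tie $\theta^\circ$ with $|\theta-\theta^\circ|=O(r)$ and for some $\tau_a=r+O(r^2)$. Moreover, (2) holds.

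*Proof.* Moving $\theta_1$ by $O(\Delta)$ along $-v_1(\theta_1)$ produces a tie. So (A.2) gives $0<r=O(\Delta)$. Let $\theta^\circ$ attain the minimum defining $\Gamma^*(\theta)$. By (A.2), $|\theta^\circ-\theta|=O(r)$, so $\theta^\circ$ is interior.

Write the problem as minimizing $z$ subject to $K_a\le z$ and $\mu_1\le\mu_0$. The Karush–Kuhn–Tucker conditions apply because $\nabla\mu_a\ne0$. They give multipliers $\omega_a,\nu\ge0$ with $\omega_1+\omega_0=1$, complementary slackness and, by (A.5),

$$\omega_aI_a\lambda_a(\theta_a^\circ,\theta_a)=\nu s_a\nabla\mu_a.$$

If $\nu=0$, an arm with $\omega_a>0$ has $\lambda_a=0$. Then $\theta_a^\circ=\theta_a$ by (A.4), which contradicts $K_a=r^2/2$. So $\nu>0$, and both $\omega_a$ are positive.

Therefore $\theta^\circ$ is a tie, both divergences equal $r^2/2$, and $\lambda_a=s_a\tau_av_a$ with $0<\tau_a=O(r)$. Now (A.7) gives $\tau_a=r+O(r^2)$. Finally, (A.6) gives $\Delta=Sr+O(r^2)$, which implies (2). ∎

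## Appendix C. Proof of Theorem 2.2

Part 1 follows from part 2 with $\bar L=\Lambda(\theta^\circ)$, so we prove part 2. Let $r=\sqrt{2\Gamma}$, so that $\Gamma^2=r^4/4$. All model quantities are evaluated at $\theta^\circ$. From Step 2 on, constants may depend on $\bar L$.

**Step 1: the six models.** Let $Z=|g|+2$ and set

$$\theta^{i,j}=\big(\theta_1(i\tau_1),\ \theta_0(-i\tau_0)\big),\qquad\tau_1=\tau_0+jZr^2.$$

For $\tau_0\in[r/2,2r]$, apply Lemma B.1(c) with $\tau_0$ in the role of $r$, exchanging the arm labels when $i=-1$. It gives $\Gamma^*(\theta^{i,j})=\tau_0^2/2+O(r^3)$. By continuity, for each $(i,j)$ we can choose $\tau_0=r+O(r^2)$ so that $\Gamma^*(\theta^{i,j})=\Gamma$.

Let $k_a^{i,j}=\mathrm{KL}(\theta_a^\circ,\theta_a^{i,j})$ and $\bar k^{i,j}=\sum_aw_ak_a^{i,j}$. Lemma B.1(c) and (A.7) give

$$\bar k^{i,0}=\Gamma-\Lambda_{\rm skew}\Gamma^2+O(r^5),\qquad\bar k^{i,j}=\Gamma+O(r^4),\tag{C.1}$$

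$$k_1^{i,j}-k_0^{i,j}=(jZ+ig)r^3+O(r^4).\tag{C.2}$$

**Step 2: reward laws outside the model.** For $|b|\le(3|g|+1)r^2$, let $R_a^b$ have density proportional to $f_a(x\mid\theta_a^\circ)e^{\psi(x)}$, where

$$\psi=\tfrac12r^2h_a+s_abu_a=O_H(r^2).$$

If $F=O_H(\varepsilon)$ has mean zero under $\theta_a^\circ$, expanding $e^\psi$ gives

$$\mathbb E_{R_a^b}F=\mathbb E_{\theta_a^\circ}[F\psi]+O(\varepsilon r^4).$$

Taking $F=\psi$ and using (A.1), we obtain

$$\mathrm{KL}(R_a^b,\theta_a^\circ)=r^4\kappa_a^2/8+b^2/2+O(r^6).$$

Next take $F=\ell_a(\theta_a^{i,j})-\ell_a(\theta_a^\circ)+k_a^{i,j}=is_a\tau_au_a+\xi$. By (A.6),

$$\mathbb E_{R_a^b}F=i\tau_ab+r^4\kappa_a^2/4+O(r^5).$$

Since $\mathrm{KL}(R_a^b,\theta_a^{i,j})=\mathrm{KL}(R_a^b,\theta_a^\circ)+k_a^{i,j}-\mathbb E_{R_a^b}F$, it follows that

$$\mathrm{KL}(R_a^b,\theta_a^{i,j})=k_a^{i,j}-\frac{r^4\kappa_a^2}8-irb+O(r^2|b|+r^5).\tag{C.3}$$

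**Step 3: rewards that react to the allocation.** Fix $\beta$ with $|\beta|\le\bar L+1$, and put $b_0=\beta r^3/4$. Let $M$ be a constant chosen in Step 4. Set $T_2=\lceil MrT\rceil$ and $T_1=T-T_2$, which is positive for small $r$. The imbalance relative to the Neyman allocation is

$$W_t=\sum_{l\le t}(A_l-w_1).$$

Call a path *balanced* if $|W_{T_1}|\le2T_2$.

Let $\mathbb Q$ be the law of the experiment when the reward in round $t$ is drawn from $R_{A_t}^{b_t}$, where

$$b_t=\begin{cases}b_0+gr^2\,(A_t-w_1+W_{T_1}/T_2)&\text{if }t>T_1\text{ and the path is balanced},\\ b_0&\text{otherwise.}\end{cases}$$

Each $b_t$ is determined before the reward is drawn, and it lies in the range of Step 2 for small $r$. Define the accumulated divergence

$$\mathcal D^{i,j}=\sum_{t\le T}\mathrm{KL}\big(R_{A_t}^{b_t},\theta_{A_t}^{i,j}\big).$$

We have $k_a^{i,j}=\bar k^{i,j}+(a-w_1)(k_1^{i,j}-k_0^{i,j})$, and the same identity holds for $\kappa_a^2$. So (C.2) and (C.3) give, on every path,

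$$\mathcal D^{i,j}=T\big(\bar k^{i,j}-\Lambda_{\rm curv}\Gamma^2\big)+W_T\big[(jZ+ig)r^3+O(r^4)\big]-ir\sum_tb_t+O\Big(r^2\sum_t|b_t|+Tr^5\Big).\tag{C.4}$$

**Step 4: bounds on every path.** On an unbalanced path, $b_t=b_0$ throughout and $|W_T|>T_2\ge MrT$. Take $j=-\operatorname{sign}W_T$. Since $Z=|g|+2$, the second term of (C.4) is at most $-r^3|W_T|$. By (C.1), for both values of $i$,

$$\mathcal D^{i,j}\le T(\Gamma+C_1r^4-Mr^4),$$

where $C_1$ does not depend on $M$. We choose $M=C_1+(\bar L+1)/4$, so that

$$\mathcal D^{i,j}\le T\big(\Gamma-(\bar L+1)\Gamma^2\big).\tag{C.5}$$

On a balanced path,

$$|W_T|\le3T_2=O(rT),\qquad\sum_t|b_t|=O(r^3T),\qquad\sum_tb_t=Tb_0+gr^2W_T.$$

Take $j=0$. The terms $\pm igr^3W_T$ in (C.4) cancel. By (C.1), for both values of $i$,

$$\mathcal D^{i,0}\le T\big(\Gamma-(\Lambda+i\beta)\Gamma^2+Cr^5\big).\tag{C.6}$$

**Step 5: change of measure.** Under $\mathbb Q$, the difference $\log(d\mathbb Q/d\mathbb P_{\theta^{i,j}})-\mathcal D^{i,j}$ is a sum of $T$ martingale differences. Each one-step log-likelihood ratio is $O_H(r)$, so the conditional variances are $O(r^2)$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $1/2$ all six differences are at most $Cr\sqrt T$.

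Label each path by a pair $(i,j)$. Take $i=+1$ if $\hat a_T=0$ and $i=-1$ otherwise, and take $j$ as in Step 4. On a path with label $(i,j)$, the recommendation is wrong for $\theta^{i,j}$.

For some label, the event that this label occurs and the six bounds hold has $\mathbb Q$-probability at least $1/12$. Let $TB$ be the bound (C.5) or (C.6) for that label. Then

$$\mathbb P_{\theta^{i,j}}\big(\hat a_T\ne a^*(\theta^{i,j})\big)\ge\tfrac1{12}\exp\big(-TB-Cr\sqrt T\big).$$

Since $T\ge16r^{-8}$, this gives $E_T(\theta^{i,j})\le B+Cr^5$.

If $j\ne0$, then $L_T(\theta^{i,j})\ge\bar L+1-Cr>\bar L$, contrary to the hypothesis. Hence every $\beta\in[-\bar L-1,\bar L+1]$ belongs to one of the two closed sets

$$\mathcal B_i=\{\beta:\ L_T(\theta^{i,0})\ge\Lambda+i\beta-Cr\},\qquad i=\pm1.$$

By the hypothesis, $\mathcal B_i$ omits the endpoint $i(\bar L+1)$, so both sets meet the interval. The interval is connected, so some $\beta$ lies in both sets. Adding the two inequalities at this $\beta$ proves part 2. ∎

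## Appendix D. Proof of Theorem 4.1

We may assume that arm 1 is best, since exchanging the labels replaces $\alpha$ by $-\alpha$. Take $r$ and $\theta^\circ$ from Lemma B.2, and use the notation of Appendix B. In particular, $r\asymp\Delta$ and

$$G=\Gamma^*-\Lambda_{\rm skew}\Gamma^{*2}+O(r^5).\tag{D.1}$$

We regard the rewards $(Y_{a,l})_{l\le T}$ as drawn in advance. The model is fixed, and $T$ is large.

**Step 1: discretization.** Let $\mathcal H$ be the event $\sum_a\sum_{l\le T}H_a(Y_{a,l})\le T^2$. Its complement has probability at most $C^Te^{-c_0T^2}$, which is negligible. On $\mathcal H$, an error places $(\tilde\theta,\hat\theta,\hat V)$ in the set

$$\big\{(\varphi,\vartheta,V)\in\Theta^2\times\mathbb R^2:\ |V|\le CT,\ \ \delta(\vartheta)\ge\alpha|V|^{3/2}\big\}.$$

Choose a $T^{-2}$-net inside this set, of size polynomial in $T$.

Fix a net point $(\varphi,\vartheta,V)$ and integers $N_1+N_0=T$, and write $\omega_a=N_a/T$. Let $\mathcal E$ be the event that $\mathcal H$ holds, these are the sample sizes, and $(\tilde\theta,\hat\theta,\hat V)$ is within $T^{-2}$ of the net point. It suffices to bound $\mathbb P_\theta(\mathcal E)$ uniformly over these polynomially many events.

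The event $\mathcal E$ is empty unless $N_a\ge n$ and $|\omega_1-w_1(\varphi)|\le C/T$. On $\mathcal E$, the definitions of the estimators and the Lipschitz bounds give, for each arm,

$$\sum_{l\le N_a}[\ell_a(\vartheta_a)-\ell_a(\theta_a)]\ge-C,\tag{D.2}$$

$$\sum_{l\le n}[\ell_a(\varphi_a)-\ell_a(\vartheta_a)]\ge-C,\qquad\Big|\sum_{l\le N_a}[h_a(\vartheta_a)-V_a]\Big|\le C.\tag{D.3}$$

All summands are evaluated at $Y_{a,l}$, and the numbers of summands are now deterministic.

**Step 2: distant estimates.** By (D.2), Markov's inequality and (A.2),

$$\mathbb P_\theta(\mathcal E)\le Ce^{-cn|\vartheta-\theta|^2}.$$

For a large enough constant $M$, this is at most $Ce^{-Tr^2}$ whenever $|\vartheta-\theta|>Mr$. We may therefore assume $|\vartheta-\theta|\le Mr$.

**Step 3: three bounds for nearby estimates.** Now $\hat\theta$ is interior on $\mathcal E$. The likelihood equations give $|\sum_{l\le N_a}\dot\ell_a(\vartheta_a)|\le C$. Change the law of the first $N_a$ rewards from $\theta_a$ to $\vartheta_a$, and use (A.3). With $D_\omega=\sum_a\omega_aK_a$,

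$$\mathbb P_\theta(\mathcal E)\le Ce^{-TD_\omega}\ \mathbb E_\vartheta\Big[\exp\Big(\sum_a\sum_{l\le N_a}\xi_a\Big)\mathbf 1\{\text{(D.3) holds}\}\Big].$$

Here $\xi_a=O_H(r^2)$ has mean zero under $\vartheta_a$. We claim that $\mathbb P_\theta(\mathcal E)\le Ce^{-TJ}$ for each of the following values of $J$:

$$J_1=D_\omega-\sum_a\omega_a\log\mathbb E_\vartheta e^{\xi_a},$$

$$J_2=D_\omega-\tfrac12r^2|V|-\sum_a\omega_a\log\mathbb E_\vartheta e^{\xi_a-r^2h_a(\vartheta_a)/2},$$

$$J_3=D_\omega+c|\varphi-\vartheta|^2+c\min\{|V|^2,1\}-Cr^4.$$

For $J_1$, drop the indicator. For $J_2$, first use the second condition in (D.3), and then drop the indicator.

For $J_3$, let $p_a=c'\operatorname{sign}(V_a)\min\{|V_a|,1\}$ with $c'$ small. Bound the indicator by

$$C\exp\sum_a\Big(\tfrac14\sum_{l\le n}[\ell_a(\varphi_a)-\ell_a(\vartheta_a)]+p_a\sum_{l\le N_a}[h_a(\vartheta_a)-V_a]\Big).$$

By (A.1), $\log\mathbb E_\vartheta e^{2(\xi_a+p_ah_a)}\le C(r^4+p_a^2)$. By the Cauchy–Schwarz inequality and (A.2), each reward of arm $a$ contributes a factor of at most $\exp(C(r^4+p_a^2)-p_aV_a)$. Each pilot reward contributes a further factor $\exp(-c|\varphi_a-\vartheta_a|^2)$. For small $c'$, we have $p_aV_a-Cp_a^2\ge c\min\{V_a^2,1\}$. Since $\omega_a\ge n/T\ge\rho/2$, the claim follows.

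**Step 4: the effect of the estimated allocation.** Put $z=|\vartheta-\theta^\circ|+|\varphi-\vartheta|$. For $T\ge r^{-2}$, we have $|\omega_1-w_1(\theta^\circ)|\le C(r^2+z)$. Lemma B.1(a) then gives

$$|D_\omega-D|=|\omega_1-w_1|\,|K_1-K_0|\le Cr(r^2+z)^2.\tag{D.4}$$

Using Lemma B.1(a) again, for small $r$ we obtain

$$J_3\ge G+\tau\delta/S+cz^2+c\min\{|V|^2,1\}-Cr^4,\qquad\tau\in[r/2,2r].\tag{D.5}$$

**Step 5: the case $\alpha\ge0$.** Here $\delta\ge\alpha|V|^{3/2}\ge0$. If $z\ge M'r^2$ for a large enough constant $M'$, then (D.5) gives $J_3\ge G$.

Otherwise $z<M'r^2$. Then (D.4) and Lemma B.1(a) give

$$D_\omega\ge G+c\alpha r|V|^{3/2}-Cr^5.$$

Also $\theta_a-\vartheta_a=s_ar\,v_a(\vartheta_a)+O(r^2)$, so (A.4) gives $\xi_a=\frac12r^2h_a(\vartheta_a)+O_H(r^3)$. By (A.1),

$$J_1\ge G-\frac{r^4}8\sum_aw_a\kappa_a^2-Cr^5=G-\Lambda_{\rm curv}\Gamma^{*2}-Cr^5.$$

If $\alpha>0$, we also have

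$$J_2\ge G+c\alpha r|V|^{3/2}-\tfrac12r^2|V|-Cr^5\ge G-Cr^4\alpha^{-2}-Cr^5,$$

where the last step minimizes over $|V|$.

The constants $\Lambda_{\rm skew}$ and $\Lambda_{\rm curv}$ change by $O(r)$ between $\theta^\circ$ and $\theta$. With (D.1), this proves parts 1 and 2.

**Step 6: the case $\alpha<0$.** If $|V|>1$, then $J_3\ge c-Cr^4\ge\Gamma^*$, because $D_\omega\ge0$. If $|V|\le1$, then (D.5) and Young's inequality give

$$J_3\ge G-C|\alpha|r|V|^{3/2}+c|V|^2-Cr^4\ge G-C(1+\alpha^4)r^4.$$

With (D.1), this proves part 3. ∎

## Appendix E. Proof of Proposition 2.3

Assume that arm 1 is best in $\theta$. Apply Lemma B.2, and let $\vartheta$ be the tie from Lemma B.1(b).

Lemma 1 of Kaufmann et al. (2016) implies that, for any models $\vartheta',\theta'$ and any event $\mathcal E$ of the experiment,

$$\sum_a\mathbb E_{\vartheta'}[N_a]\,\mathrm{KL}(\vartheta'_a,\theta'_a)\ge\mathbb P_{\vartheta'}(\mathcal E)\log\frac1{\mathbb P_{\theta'}(\mathcal E)}-\log2,$$

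where $N_a$ is the number of draws of arm $a$.

Take $\mathcal E=\{\hat a_T=0\}$, and let $\vartheta'$ be close to $\vartheta$ with best arm 0. Small-gap optimality gives $\mathbb P_{\vartheta'}(\mathcal E)\to1$. Pass to a limit point of $(\mathbb E_{\vartheta'}[N_a]/T)_a$, first as $T\to\infty$ and then as $\vartheta'\to\vartheta$. This yields a probability vector $\omega$ such that

$$E(\theta')\le\sum_a\omega_a\mathrm{KL}(\vartheta_a,\theta'_a)\qquad\text{for every }\theta'\text{ with best arm 1}.\tag{E.1}$$

Apply (E.1) to $\theta'_a=\vartheta_a+\varepsilon s_ax_av_a(\vartheta_a)$ with $x_a>0$, and let $\varepsilon\to0$. Small-gap optimality and (2) give

$$\Big(\sum_aw_a(\vartheta)x_a\Big)^2\le\sum_a\omega_ax_a^2.$$

Equality holds at $x=(1,1)$, so the gradients of the two sides agree there. Hence $\omega=w(\vartheta)=w(\theta^\circ)+O(r^2)$.

Finally, apply (E.1) to $\theta'=\theta$. Lemma B.1(a) gives $K_1-K_0=O(r^3)$ at $\vartheta$. By parts (b) and (c) of that lemma,

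$$E(\theta)\le G+O(r^5)=\Gamma^*-\Lambda_{\rm skew}\Gamma^{*2}+O(r^5).\qquad∎$$
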